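# Sharp Bounds on the Order Dependence of Quick Simulation Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quick simulation algorithm of Kouritzin, Newton and Wu makes one pass over a completed graph and returns a field with given marginals and covariances. Its law can depend on the order of the vertices. We extend the algorithm to given marginals on all sets of $k\ge2$ vertices. For $N>k$ vertices, finite state spaces and strictly positive auxiliary pmfs, we answer three questions. 1) When is the law independent of the order? We give a normal form that needs no connectivity or non-triviality hypothesis. 2) How many orders must be compared? Once one non-zero $k$-vertex interaction is known, $k+1$ suitable orders suffice, while $k$ in general do not. 3) How strong is the dependence otherwise? In a chi-square norm, the variance of the law over a uniformly random order lies between $\Delta^2/(k+1)$ and $\Delta^2$, where $\Delta$ is an explicit weighted distance to the normal form. Both constants are attained for every $N>k$.

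**Index Terms**

Simulation, Random field, Prescribed marginals, Permutation property, Poincaré inequality.

## I. Introduction

A random field is often specified only through its low-dimensional marginals. Kouritzin, Newton and Wu gave a one-pass sampler for prescribed probability mass functions (pmfs) and covariances, and applied it to character recognition [2] and CAPTCHA generation [3]. Besides the target pmfs $\pi_v$, it uses auxiliary pmfs $\hat\pi_v$ and $\tilde\pi_v$. It also requires an ordering of the vertices, which is no part of the specification. The field has the *permutation property* if this ordering does not affect its law.

The closest earlier work is [1], together with its earlier version [4]. Both treat the algorithm on a completed graph. Theorem IV.1 of [1] shows that the permutation property is equivalent to an identity on triples of vertices, and gives a sufficient condition on the parameters. Theorem IV.2 there proves that condition necessary if the graph is "sufficiently connected" and $\hat\pi_v\neq\pi_v$ at every vertex. Theorem IV.3 adds the hypotheses $N\ge4$ and "disjoint pair rich", and concludes that the graph is complete. These theorems give no information when the property fails.

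We strengthen them in three ways, for finite state spaces, strictly positive $\hat\pi_v$ and prescribed marginals on $k$-sets, $2\le k<N$. The model of [1] is a special case of $k=2$.

* Theorem IV.1 solves the permutation identities without any of the extra hypotheses. It also reduces the $N!$ orders to $k+1$, chosen using one non-zero $k$-vertex interaction. Theorem IV.2 shows that this number cannot be lowered in general.
* Theorem V.1, the main result, replaces the equivalence by a two-sided inequality. It determines the mean-square effect of the order up to the factor $k+1$, which is $3$ in the model of [1]. The constants are optimal and do not involve $N$, the state spaces or the pmfs.
* Corollary V.1 gives bounds in total variation. Its constants depend only on $k$, the smallest auxiliary probability and $\sum_v\chi^2(\pi_v\|\hat\pi_v)$.

We know of no earlier quantitative result on the order dependence of this algorithm. We do not characterize the parameters for which it produces non-negative probabilities; our results hold whether or not it does.

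Several tools are borrowed. The orthogonal decomposition is Hoeffding's [5]. Consistent $k$-dimensional marginals are known to admit a signed joint measure [6]. Lemma V.1 uses path coupling [7] and Chen's passage from contraction to spectral gap [8]. Its fixed-size half is a case of [9, Theorem 1.1], and related flip-swap chains appear in [10]. One step of Lemma V.2 is a known maximal correlation bound [11, Lemma 5.2]. We prove both lemmas in full.

**Example I.1.** Take three $\pm1$ variables with uniform $\pi_v=\tilde\pi_v$ and covariances $\beta_{12}=\beta_{23}=0.2$, $\beta_{13}=0$. Let $\hat\pi_2=\pi_2$ and $\hat\pi_1(1)=\hat\pi_3(1)=3/4$. Formula (3) below gives the law
$$\tfrac18\,\big(1+0.2\,x_1x_2+0.2\,x_2x_3+\kappa\,x_1x_2x_3\big),$$
with $\kappa=0.2$ if vertex 2 is simulated last and $\kappa=0.1$ otherwise. Thus the order $1,2,3$ agrees with its reverse although the permutation property fails. This field attains the lower bound in Theorem V.1.

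Section II fixes notation. Section III constructs the fields and compares two orders. Section IV classifies the permutation property, and Section V measures its failure.

## II. Notation and Background

*Probabilistic Setup:* Let $V$ have $N$ vertices and fix $2\le k<N$. Each $v\in V$ has a finite state space $\mathbf X_v$, a pmf $\pi_v$ and a strictly positive auxiliary pmf $\hat\pi_v$. Put
$$z_v=\pi_v-\hat\pi_v,\qquad a_v=\sum_{x\in\mathbf X_v}\frac{z_v(x)^2}{\hat\pi_v(x)},\qquad T=\{v: z_v\ne0\}.$$
For $B\subset V$, the symbols $\mathbf X_B,\pi_B,\hat\pi_B,z_B,a_B$ denote products over $v\in B$. The letter $A$ always denotes a set of $k$ vertices. We write $S+v$ and $S-v$ for insertion and deletion of a vertex. Functions on $\mathbf X_B$ carry the inner product
$$\langle F,F'\rangle=\sum_{x\in \mathbf X_B}\frac{F(x)F'(x)}{\hat\pi_B(x)}.$$
In particular $\|\hat\pi_B\|=1$ and $\|z_B\|^2=a_B$.

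*Orthogonal Decomposition:* Call a function on $\mathbf X_S$ *centered* if its sum over any one coordinate vanishes. In each coordinate, the centered functions form the orthogonal complement of $\hat\pi_v$. Hence every $F$ on $\mathbf X_W$ has a unique expansion
$$F=\sum_{S\subset W}F^{[S]}\,\hat\pi_{W\setminus S},\qquad \|F\|^2=\sum_{S\subset W}\|F^{[S]}\|^2,\tag{1}$$
with $F^{[S]}$ centered on $\mathbf X_S$. Summing out a coordinate $v$ removes the terms with $v\in S$, so $F^{[S]}$ depends only on the marginal of $F$ on $S$.

*Problem Statement:* We are given marginals $p_B$, $|B|\le k$, that are consistent under summation and satisfy $p_{\{v\}}=\pi_v$. Their *interactions* are $h_B=(p_B-\pi_B)^{[B]}$ for $2\le|B|\le k$. By (1),
$$p_B=\pi_B+\sum_{C\subset B,\ |C|\ge2}h_C\,\hat\pi_{B\setminus C}.\tag{2}$$
Conversely, any centered functions $h_B$ define a consistent, possibly signed, family through (2). We take $(\pi,\hat\pi,h)$ as the parameters.

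*Covariance Model:* In [1], $k=2$, $\mathbf X_v\subset\mathbb R$ and
$$h_{\{u,v\}}=\beta_{uv}\,g_ug_v,\qquad g_v(x)=\tilde\pi_v(x)(x-\tilde\mu_v)/\tilde\sigma_v^2 .$$
Here the pmf $\tilde\pi_v$ has mean $\tilde\mu_v$ and variance $\tilde\sigma_v^2>0$, so $g_v$ is centered and non-zero. The number $\beta_{uv}$ is the covariance. The graph $G=(V,E)$ consists of the pairs with $\beta_{uv}\neq0$.

## III. Distribution and Marginality

Let $\sigma$ be a linear order on $V$. Write $\operatorname{aft}(A)$ for the set of vertices that follow all of $A$, and $\operatorname{bef}(A)$ for the other vertices outside $A$. The *quick simulation field of degree $k$* is
$$\Pi_\sigma=\pi_V+\sum_{2\le|B|<k}h_B\,\hat\pi_{V\setminus B}+\sum_{|A|=k}h_A\,\hat\pi_{\operatorname{bef}(A)}\,\pi_{\operatorname{aft}(A)} .\tag{3}$$
In the covariance model this is the closed form [1, (9)]. We call $\sigma$ *regular* if $\Pi_\sigma\ge0$. For $|S|\geq k$, let $A_\sigma(S)$ consist of the first $k$ vertices of $S$.

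**Proposition III.1.**

a) *The marginal of $\Pi_\sigma$ on $W\subset V$ is given by (3), with $W$ and its induced order in place of $V$. It equals $p_W$ if $|W|\le k$.*

b) *The components $\Pi_\sigma^{[S]}$ with $|S|\le k$ do not depend on $\sigma$. For $|S|>k$,*
$$\Pi_\sigma^{[S]}=z_S+h_A\,z_{S\setminus A},\qquad A=A_\sigma(S).\tag{4}$$

*Proof:* a) Sum (3) over $x_v$. Terms whose interaction involves $v$ vanish, and every other term loses a factor $\pi_v$ or $\hat\pi_v$. Repeating this gives the first claim. If $|W|\le k$, the resulting formula is (2).

b) The first claim follows from a). For the second, substitute $\pi_v=\hat\pi_v+z_v$ in (3). The term $\pi_V$ contributes $z_S$. The term of $A$ contributes $h_Az_{S\setminus A}$ exactly when $A\subset S$ and $S\setminus A\subset\operatorname{aft}(A)$, that is, when $A=A_\sigma(S)$. ∎

**Remark III.1.** For a regular order, a) gives a one-pass algorithm: draw each vertex from the ratio of the closed forms on two successive initial segments of $\sigma$. In the covariance model this is the algorithm of [1].

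**Proposition III.2.** *For two orders $\sigma,\tau$, we have $\Pi_\sigma=\Pi_\tau$ if and only if*
$$h_{S-u}\,z_u=h_{S-v}\,z_v\tag{5}$$
*for every $(k+1)$-set $S$, where $u$ and $v$ are the last vertices of $S$ in $\sigma$ and $\tau$ respectively.*

*Proof:* Necessity follows from (4). For sufficiency, substitute $\hat\pi_y=\pi_y-z_y$ in the last sum of (3). That sum becomes
$$\sum_{|S|\ge k}(-1)^{|S|-k}\,\pi_{V\setminus S}\sum_{A\subset S,\ A\ni u}h_A\,z_{S\setminus A},$$
where $u$ is the last vertex of $S$ in $\sigma$. If the last vertex in $\tau$ is $v\ne u$, the inner sums for the two orders differ by
$$\sum_{B\subset S-u-v,\ |B|=k-1}\big(h_{B+u}z_v-h_{B+v}z_u\big)\,z_{S\setminus(B+u+v)} .$$
The set $B+u+v$ ends with $u$ in $\sigma$ and with $v$ in $\tau$. Each bracket therefore vanishes by (5). ∎

## IV. Permutation Property

**Definition IV.1.** The parameters have the *permutation property* if $\Pi_\sigma$ is the same for all orders $\sigma$.

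**Theorem IV.1.** *In the setting of Section II, the following are equivalent.*

1) *The permutation property holds.*
2) *Identity (5) holds for every $(k+1)$-set $S$ and all $u,v\in S$.*
3) *There is $\lambda\in\mathbb R$ such that $h_A=\lambda z_A$ for every $k$-set $A$ that does not contain $T$.*

*Suppose further that $h_{A_0}\ne0$ for some $k$-set $A_0$. Let $\sigma_0$ be any order beginning with the vertices of $A_0$. For each $v\in A_0$, let $\sigma_v$ be any order ending with $v$. Then 1)–3) are also equivalent to:*

4) *$\Pi_{\sigma_v}=\Pi_{\sigma_0}$ for all $v\in A_0$.*

*Proof:* Proposition III.2 shows that 1) and 2) are equivalent. Clearly 1) implies 4). If every $h_A$ is zero, then 1)–3) all hold, so we may assume that $A_0$ exists.

**3) implies 1):** Let $|S|>k$ and $A\subset S$. If $T\not\subset A$, then $h_Az_{S\setminus A}=\lambda z_S$. If $T\subset A$, the same equation holds because both sides vanish. So (4) does not depend on $\sigma$.

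**4) implies 3):** Let $A\ne A_0$ and $v\in A_0\setminus A$. The last vertex $u$ of $A+v$ in $\sigma_0$ lies in $A\setminus A_0$, while its last vertex in $\sigma_v$ is $v$. By Proposition III.2,
$$h_A\,z_v=h_{A+v-u}\,z_u.\tag{6}$$

Suppose first that $T\subset A_0$. Given $A$ with $T\not\subset A$, choose $v\in T\setminus A$. In (6) we have $z_v\ne0$ and $z_u=0$, so $h_A=0$. Also $z_A=0$, because $u\in A$. Thus 3) holds.

Otherwise, choose $u\in T\setminus A_0$. For each $v\in A_0$, equation (6) with $A=A_0-v+u$ reads
$$h_{A_0-v+u}\,z_v=h_{A_0}\,z_u\neq0 .$$
Hence $z_v\ne0$, and $h_{A_0}$ is $z_v$ times a function of its other variables. As this holds for every $v\in A_0$, we get $h_{A_0}=\lambda z_{A_0}$ for some $\lambda$. The functions $h'_A=h_A-\lambda z_A$ also satisfy (6), and $h'_{A_0}=0$. In (6), $z_v\neq0$, and $A+v-u$ has one vertex fewer outside $A_0$ than $A$ has. Induction on $|A\setminus A_0|$ gives $h'_A=0$ for all $A$. ∎

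In the covariance model, the equivalence of 1) and 2) is that of [1, Theorem IV.1]. Condition 3) gives the complete list of solutions.

**Corollary IV.1.** *In the covariance model on any graph with $N\ge3$, the permutation property holds if and only if one of the following occurs.*

i) *$T=\emptyset$ or $E=\emptyset$.*

ii) *$T$ is a single vertex, and every edge contains it.*

iii) *$T=\{u,v\}$, and $uv$ is the only edge.*

iv) *$|T|\ge3$, and there are numbers $b_v$ and $\lambda\ne0$ such that $z_v=b_vg_v$ for all $v$ and $\beta_{uv}=\lambda b_ub_v$ for all $u\neq v$.*

*Proof:* If $|T|\le2$, then $z_A=0$ for each pair $A$ not containing $T$. Condition 3) then says that every edge contains $T$, which gives i)–iii).

If $|T|\ge3$, condition 3) says that $\beta_{uv}g_ug_v=\lambda z_uz_v$ for all pairs. For $\lambda=0$ this means $E=\emptyset$. For $\lambda\ne0$ it forces each $z_v$, $v\in T$, to be a multiple of $g_v$, and is then equivalent to iv). ∎

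**Remark IV.1.** For connected $G$ with $T\ne\emptyset$, only two cases remain. Either $G$ is a star and $T$ is its center, where $\hat\pi$ is unrestricted, or $G$ is complete and iv) holds. In case iv) the common law is
$$(1+\lambda)\pi_V-\lambda\,\hat\pi_V\Big(1+\sum_v z_v/\hat\pi_v\Big),$$
as one sees by comparing components in (1).

Our counterexamples use *binary parameters*. By this we mean that $\mathbf X_v=\{-1,1\}$, that $\pi_v$ is uniform, and that $\hat\pi_v(1)=3/4$ for $v\in T$. Further, $h_B=0$ for $|B|<k$, and each $h_A$ is a multiple of $\prod_{v\in A}g_v$, where $g_v(x)=x/2$. For $k=2$ these belong to the covariance model. Since $\pi_V>0$, all orders are regular when the multiples are small.

**Theorem IV.2.** *Let $N>k\geq2$.*

a) *Given any $k$ orders, there are binary parameters, with all $h_A\ne0$ and all orders regular, for which those $k$ orders give the same law but the permutation property fails.*

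b) *Let $\mathcal F$ be a non-empty family of orders. Agreement of the laws on $\mathcal F$ implies the permutation property for all parameters if and only if each vertex of each $(k+1)$-set comes last in that set for some order in $\mathcal F$.*

*Proof:* a) Let the $k$-set $A_*$ contain the last vertex of each given order. Take $T=V$, $h_{A_*}=2\varepsilon z_{A_*}$, and $h_A=\varepsilon z_A$ otherwise, with $\varepsilon>0$ small. Condition 3) fails. In each given order $\operatorname{aft}(A_*)=\emptyset$. The law is therefore the order-independent law with $h_A\equiv\varepsilon z_A$, plus the fixed term $\varepsilon z_{A_*}\hat\pi_{V\setminus A_*}$.

b) Sufficiency follows from Proposition III.2 and condition 2). Conversely, suppose that $v\notin A$ never comes last in $A+v$. Take binary parameters with $T=\{v\}$ and with $h_A$ the only non-zero interaction. All orders in $\mathcal F$ give $\pi_V+h_A\hat\pi_{V\setminus A}$, but 3) fails. ∎

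**Remark IV.2.** The families in b) are the $(k+1)$-suitable families of Dushnik [12]. For $k=2$, their minimum size is $(1+o(1))\log_2\log_2N$ by Spencer [13]. Knowing a single correlated pair reduces this number to three.

## V. Order Dependence

From now on, $\sigma$ and $\tau$ are independent uniformly random orders. We measure the effect of the order by
$$D^2=\mathbb E\,\|\Pi_\sigma-\mathbb E\,\Pi_\sigma\|^2=\tfrac12\,\mathbb E\,\|\Pi_\sigma-\Pi_\tau\|^2 .$$
Define weights
$$w_A=\sum_{\emptyset\ne R\subset V\setminus A}\frac{a_R}{\binom{k+|R|}{k}}=k\int_0^1(1-t)^{k-1}\Big(\prod_{v\notin A}(1+ta_v)-1\Big)dt,$$
where the second form follows from the beta integral. Put
$$\Delta^2=\min_{\lambda\in\mathbb R}Q(\lambda),\qquad Q(\lambda)=\sum_{|A|=k}w_A\,\|h_A-\lambda z_A\|^2 .$$
Since $w_A>0$ exactly when $T\not\subset A$, we have $\Delta=0$ exactly when condition 3) holds.

**Theorem V.1.** *For all parameters as in Section II,*
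$$\frac{\Delta^2}{k+1}\ \le\ D^2\ \le\ \Delta^2 .\tag{7}$$
*For every $N>k\ge2$, each bound is attained, with $\Delta>0$, by binary parameters for which all orders are regular.*

The lower bound needs two lemmas. In both, assume $|T|>k$ and let
$$\Omega=\{S\subset T:|S|>k\},\qquad \Omega_0=\{S\subset T:|S|=k+1\}.$$
For a function $f$ on $\Omega$ and a $k$-set $A\subset T$, let $f^\downarrow(A)$ be the average of $f(A+y)$ over $y\in T\setminus A$, with weights proportional to $a_y$. Set
$$\mathcal E_0(f)=\sum_{S\in\Omega_0}a_S\sum_{v\in S}\big(f(S)-f^\downarrow(S-v)\big)^2,$$
$$\mathcal E_1(f)=\sum_{S\in\Omega\setminus\Omega_0}a_S\sum_{v\in S}\big(f(S)-f(S-v)\big)^2 .$$

**Lemma V.1.** *For every real function $f$ on $\Omega$,*
$$\min_\lambda\sum_{S\in\Omega_0}a_S(f(S)-\lambda)^2\le\mathcal E_0(f),\tag{8}$$
$$\min_\lambda\sum_{S\in\Omega}a_S(f(S)-\lambda)^2\le\mathcal E_0(f)+\mathcal E_1(f).\tag{9}$$

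*Proof:* Consider the following continuous-time chain on $\Omega$.

* Each $v\in S$ has a clock of rate 1. When it rings and $|S|>k+1$, the vertex $v$ is deleted.
* When it rings and $|S|=k+1$, the vertex $v$ is replaced by $y\in T\setminus(S-v)$, chosen with probability proportional to $a_y$. The choice $y=v$ is allowed.
* Each $y\in T\setminus S$ is added at rate $a_y$.

This chain is reversible for the weights $a_S$, and its Dirichlet form is $\mathcal E_0+\mathcal E_1$. Suppressing the additions gives a reversible chain on $\Omega_0$ with Dirichlet form $\mathcal E_0$. It suffices to show that both chains have spectral gap at least 1.

Call $S,S'$ *adjacent* if $|S\setminus S'|\le1$ and $|S'\setminus S|\le1$. We couple two copies so that they stay adjacent and, while distinct, merge at rate at least 1. Common vertices share their clocks, and a vertex missing from both copies is added to both together. Up to symmetry there are two cases.

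*Case $S'=S+u$.* The clock of $u$ merges the copies, and so does the addition of $u$ to $S$. Suppose a common vertex $v$ rings. If $|S|>k+1$, both copies delete it. If $|S|=k+1$, the new states $S-v+y$ and $S-v+u$ are adjacent.

*Case $S=C+u$, $S'=C+u'$, with $u\ne u'$ and $a_{u'}\ge a_u$.* Let $u$ and $u'$ share a clock. When it rings, both copies pass to $C$ and make the same replacement if one is needed, so they merge. Adding $u'$ to $S$, or $u$ to $S'$, preserves adjacency. So does deleting a common vertex.

It remains to treat the ringing of $v\in C$ when $|S|=k+1$. Let $Y=T\setminus(C-v+u+u')$. The first copy chooses $y\in Y+u'$ and the second chooses $y'\in Y+u$. Since $a_{u'}\ge a_u$, each element of $Y$ is at least as likely for $y'$ as for $y$. We may thus arrange that $y'=y$ whenever $y\in Y$, and the new states are then adjacent. If $y=u'$, the new states are $C-v+u+u'$ and $C-v+u'+y'$, which are again adjacent.

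Now let $f$ be a non-constant eigenfunction of either generator, with eigenvalue $-\gamma$. Let $M$ be the maximum of $|f(S)-f(S')|$ over adjacent pairs. Adjacency connects the state space, so $M>0$. Starting the coupling at a maximizing pair gives
$$e^{-\gamma t}M=\big|\mathbb E[f(S_t)-f(S'_t)]\big|\le e^{-t}M .$$
Hence $\gamma\ge1$. ∎

**Lemma V.2.** *Let $\varphi$ be a real function on the $k$-subsets of $T$. For $S\in\Omega$, let $f(S)$ and $s^2(S)$ be the mean and variance of $\varphi(A)$, with $A$ a uniform $k$-subset of $S$. Then*
$$\min_\lambda\sum_{S\in\Omega}a_S(f(S)-\lambda)^2\le k\sum_{S\in\Omega}a_S\,s^2(S).$$

*Proof:* We bound the two terms on the right of (9).

Fix $S$ with $n=|S|\ge k+2$, and put $c_v=f(S-v)-f(S)$. Then $\sum_{v\in S}c_v=0$ and
$$c_v=\frac n{n-k}\,\mathbb E\big[(\varphi(A)-f(S))\mathbf 1_{v\notin A}\big].$$
The variance formula for sampling without replacement gives
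$$\mathbb E\Big(\sum_{v\in S\setminus A}c_v\Big)^2=\frac{k(n-k)}{n(n-1)}\sum_{v\in S}c_v^2 .$$
Multiply the expression for $c_v$ by $c_v$, sum over $v$, and apply Cauchy–Schwarz. This yields
$$\sum_{v\in S}c_v^2\le\frac{nk}{(n-k)(n-1)}\,s^2(S)\le k\,s^2(S).$$
Therefore $\mathcal E_1(f)\le k\sum_{S\in\Omega\setminus\Omega_0}a_Ss^2(S)$.

For $\mathcal E_0$, let $Z=\sum_{S\in\Omega_0}a_S$. Draw $S\in\Omega_0$ with probability $a_S/Z$, and then a uniform $k$-subset $A$ of $S$. For the rest of this proof, norms and inner products are those of $L^2$ for this pair. Let $J\varphi=\mathbb E[\varphi(A)\mid S]$. Its adjoint is $J^*F=\mathbb E[F(S)\mid A]=F^\downarrow$, and
$$\mathcal E_0(F)=(k+1)Z\big(\|F\|^2-\|J^*F\|^2\big).$$
By (8), $\|J^*F\|^2\le\frac k{k+1}\|F\|^2$ for every $F$ of mean zero. Thus $P=J^*J$ has spectrum in $[0,\frac k{k+1}]$ on functions of mean zero.

Subtracting a constant from $\varphi$ changes neither $\mathcal E_0(f)$ nor $s^2$, so assume that $\varphi$ has mean zero. Since $f=J\varphi$ on $\Omega_0$,
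$$\mathcal E_0(f)=(k+1)Z\,\langle\varphi,P(I-P)\varphi\rangle\le kZ\,\langle\varphi,(I-P)\varphi\rangle=k\sum_{S\in\Omega_0}a_Ss^2(S).$$
Adding the two bounds completes the proof. ∎

*Proof of Theorem V.1:* For $|S|>k$, the set $A_\sigma(S)$ is a uniform $k$-subset of $S$. Write $\mathbb E_S$ and $\operatorname{Var}_S$ for mean and variance over such a subset $A$, with $\operatorname{Var}_SK=\mathbb E_S\|K-\mathbb E_SK\|^2$. By (1), (4) and the definition of $w_A$,
$$D^2=\sum_{|S|>k}\operatorname{Var}_S\big(h_Az_{S\setminus A}\big),\qquad Q(\lambda)=\sum_{|S|>k}\mathbb E_S\big\|h_Az_{S\setminus A}-\lambda z_S\big\|^2 .\tag{10}$$

**Upper bound:** A variance is at most the second moment about any fixed point. So $D^2\le Q(\lambda)$ for all $\lambda$.

**Lower bound:** Write $h_A=\varphi(A)z_A+h_A^\perp$ with $h_A^\perp$ orthogonal to $z_A$, taking $\varphi(A)=0$ if $A\not\subset T$. Put $K_{S,A}=h_A^\perp z_{S\setminus A}$. Then
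$$h_Az_{S\setminus A}=\varphi(A)z_S+K_{S,A},\qquad \langle K_{S,A},z_S\rangle=0 .$$
Since $z_S=0$ unless $S\subset T$, (10) becomes
$$D^2=\sum_{S\in\Omega}a_Ss^2(S)+\sum_{|S|>k}\operatorname{Var}_SK_{S,A},\tag{11}$$
$$Q(\lambda)=\sum_{S\in\Omega}a_S\big[s^2(S)+(f(S)-\lambda)^2\big]+\sum_{|S|>k}\mathbb E_S\|K_{S,A}\|^2 .\tag{12}$$
The sums over $\Omega$ are empty if $|T|\le k$. By Lemma V.2, for some $\lambda$ the first sum in (12) is at most $k+1$ times the first sum in (11).

To compare the second sums, choose for each $v$ an orthonormal basis of the centered functions on $\mathbf X_v$, containing $z_v/\|z_v\|$ if $v\in T$. The products $\psi=\prod_{v\in S}\psi_v$ of basis elements form an orthonormal basis of the centered functions on $\mathbf X_S$.

If $\psi=z_S/\|z_S\|$, then $\langle K_{S,A},\psi\rangle=0$ for all $A$. Any other $\psi$ has a factor $\psi_v$ orthogonal to $z_v$. Then $\langle K_{S,A},\psi\rangle=0$ unless $v\in A$, an event of probability $k/|S|\le k/(k+1)$. In both cases, Cauchy–Schwarz gives
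$$\big(\mathbb E_S\langle K_{S,A},\psi\rangle\big)^2\le\frac k{k+1}\,\mathbb E_S\langle K_{S,A},\psi\rangle^2 .$$
Summing over $\psi$ yields $\mathbb E_S\|K_{S,A}\|^2\le(k+1)\operatorname{Var}_SK_{S,A}$. Hence $\Delta^2\le(k+1)D^2$.

**Sharpness:** Fix a $(k+1)$-set $S_0$ and a small $\varepsilon>0$. Interactions not specified below are zero. In both constructions, only $S=S_0$ contributes to (10).

First take $v\in S_0$, $T=S_0-v$, and $h_A=\varepsilon g_vz_{A-v}$ for $v\in A\subset S_0$. Then $z_{S_0}=0$. The function $h_Az_{S_0\setminus A}$ equals $K=\varepsilon g_vz_T$ with probability $k/(k+1)$ and is zero otherwise. So
$$\Delta^2=\frac k{k+1}\|K\|^2,\qquad D^2=\frac k{(k+1)^2}\|K\|^2 .$$

Next take $T=S_0$ and $h_A=\varepsilon\varphi(A)z_A$ for $A\subset S_0$, where $\varphi$ is non-zero and has sum zero. Then $D^2=Q(0)>0$, so $D=\Delta$. ∎

**Example V.1.** In the covariance model, suppose that all vertices share the same $\pi$, $\hat\pi\neq\pi$ and $\tilde\pi$. All weights $w_A$ then equal one number $w>0$. Let $\bar\beta$ be the mean of $\beta_{uv}$ over all pairs, and let $\vartheta$ be the angle between $g$ and $z$. Minimizing the quadratic $Q$ gives
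$$\Delta^2=w\|g\|^4\Big[\sum_{\{u,v\}}(\beta_{uv}-\bar\beta)^2+\binom N2(1-\cos^4\vartheta)\,\bar\beta^{\,2}\Big],$$
and $\Delta^2/3\le D^2\le\Delta^2$. The order dependence thus has exactly two sources: the spread of the covariances, and the misalignment of $\pi-\hat\pi$ with $g$.

Finally, we pass to the total variation distance $d(\sigma,\tau)=\frac12\sum_x|\Pi_\sigma(x)-\Pi_\tau(x)|$. Put
$$\chi=\sum_va_v,\qquad \theta=\tfrac13\Big(\min_{v,x}\hat\pi_v(x)\Big)^{1/2}.$$
The General Hypercontractivity Theorem [14, Chapter 10], with exponents 2 and 4, states that for every $F$ on $\mathbf X_V$,
$$\Big(\sum_x\hat\pi_V(x)\Big(\frac{F(x)}{\hat\pi_V(x)}\Big)^4\Big)^{1/2}\le\sum_{S\subset V}\theta^{-|S|}\|F^{[S]}\|^2 .\tag{13}$$

**Corollary V.1.** *For all parameters as in Section II, $\mathbb E\,d(\sigma,\tau)\le\Delta/\sqrt2$ and*
$$\frac{\theta^{k+1}e^{-\chi/\theta}}{3(k+1)^{5/2}}\,\Delta\ \le\ \mathbb E\,d(\sigma,\tau)\ \le\ \max_{\sigma,\tau}d(\sigma,\tau)\ \le\ \sqrt{(k+1)e^{\chi}}\;\Delta .$$

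*Proof:* We may assume $\Delta>0$. Cauchy–Schwarz gives $d(\sigma,\tau)\le\frac12\|\Pi_\sigma-\Pi_\tau\|$, so the first claim follows from (7).

Let $\lambda$ minimize $Q$ and put $h'_A=h_A-\lambda z_A$. Let $\Gamma_\sigma$ have component $h'_Az_{S\setminus A}$, with $A=A_\sigma(S)$, for each $|S|>k$, and no other components. By Proposition III.1 b), $\Pi_\sigma-\Pi_\tau=\Gamma_\sigma-\Gamma_\tau$.

The singleton terms in $w_A$ show that $r_A=\sum_{v\notin A}a_v\le(k+1)w_A$. Also $\prod_{v\notin A}(1+ta_v)-1\le tr_Ae^{t\chi}$ for $t>0$. Thus, for every order,
$$\sum_St^{|S|}\|\Gamma_\sigma^{[S]}\|^2\le t^k\sum_{|A|=k}\|h'_A\|^2\,tr_Ae^{t\chi}\le(k+1)t^{k+1}e^{t\chi}\Delta^2 .\tag{14}$$
Taking $t=1$ proves the bound on the maximum.

For the lower bound, draw $X$ from $\hat\pi_V$ independently of $\sigma$ and $\tau$, and put $U=(\Pi_\sigma-\Pi_\tau)(X)/\hat\pi_V(X)$. Then $\mathbb E|U|=2\,\mathbb E\,d(\sigma,\tau)$. By (7),
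$$\mathbb EU^2=2D^2\ge\frac{2\Delta^2}{k+1}.$$
By (13), and (14) with $t=1/\theta$,
$$(\mathbb EU^4)^{1/2}\le4(k+1)\theta^{-k-1}e^{\chi/\theta}\Delta^2 .$$
Hölder's inequality gives $\mathbb E|U|\ge(\mathbb EU^2)^{3/2}/(\mathbb EU^4)^{1/2}$. The result follows because $2^{3/2}/8>1/3$. ∎

In particular, consider a sequence of fields of fixed degree $k$, with $\chi$ bounded and $\theta$ bounded away from zero. However the number of vertices grows, the laws become independent of the order in total variation if and only if $\Delta\to0$.

## References

[1] M. A. Kouritzin, F. Newton, and B. Wu, "Quick simulation random field properties," Education and Research Archive, University of Alberta, 2015.

[2] M. A. Kouritzin, F. Newton, and B. Wu, "A graph theoretic approach to simulation and classification," *Computational Statistics & Data Analysis*, vol. 70, pp. 281–294, 2014.

[3] M. A. Kouritzin, F. Newton, and B. Wu, "On random field completely automated public Turing test to tell computers and humans apart generation," *IEEE Transactions on Image Processing*, vol. 22, no. 4, pp. 1656–1666, 2013.

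[4] B. Wu, M. A. Kouritzin, and F. Newton, "Properties of quick simulation random fields," arXiv:1212.0609, 2012.

[5] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Annals of Mathematical Statistics*, vol. 19, pp. 293–325, 1948.

[6] N. A. Gladkov, A. V. Kolesnikov, and A. P. Zimin, "The multistochastic Monge–Kantorovich problem," arXiv:2008.07926, 2020.

[7] R. Bubley and M. Dyer, "Path coupling: A technique for proving rapid mixing in Markov chains," in *Proceedings of the 38th IEEE Symposium on Foundations of Computer Science*, 1997, pp. 223–231.

[8] M.-F. Chen, "Trilogy of couplings and general formulas for lower bound of spectral gap," in *Probability Towards 2000*. Springer, 1998, pp. 123–136.

[9] N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant, "Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid," arXiv:1811.01816, 2018.

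[10] J. Hermon and J. Salez, "Modified log-Sobolev inequalities for strong-Rayleigh measures," *Annals of Applied Probability*, vol. 33, 2023.

[11] Y. Chang and Q. Chen, "On the maximal correlation of some stochastic processes," arXiv:2411.17109, 2024.

[12] B. Dushnik, "Concerning a certain set of arrangements," *Proceedings of the American Mathematical Society*, vol. 1, pp. 788–796, 1950.

[13] J. Spencer, "Minimal scrambling sets of simple orders," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 22, pp. 349–353, 1971.

[14] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
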